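# The surface-to-volume ratio of randomised space-filling curve partitions on graded adaptive grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel adaptive codes often split a grid by sorting its cells along a space-filling curve and cutting the list. On a regular grid in $d\ge2$ dimensions, a piece with $V$ cells then shares $O(V^{1-1/d})$ faces with the other pieces. On adaptive grids, this estimate can fail by a factor exponential in the depth $M$. We show that randomising the order, once and without knowledge of the grid, reduces this factor to a sublinear power of $M$, and we determine the best power.

For every large $M$, we construct a random order with the following property. For each fixed graded (2:1-balanced) grid of depth at most $M$, with high probability, all sets of consecutive cells satisfy the regular-grid estimate up to a factor $M^{(d+1)/(2d)}(\log M)^{O(1)}$. Conversely, for every random order that is independent of the grid, some such grid forces a factor $\Omega(M^{(d+1)/(2d)}/\log M)$ with probability at least $1/3$. Our order may jump, as the z-order does. A random bi-Lipschitz image of the Hilbert or Peano curve, which is continuous, achieves the factor $M(\log M)^{O(1)}$.

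## 1. Introduction

Space-filling curves (SFCs) turn a $d$-dimensional grid into a list, and cutting the list yields a domain decomposition [2]. The grids in question arise by recursively splitting a cube into $k^d$ equal boxes, with $k=2$ for the Hilbert curve and $k=3$ for the Peano curve. The attraction of the method is that the order is fixed before the grid is known. A cell's sort key depends on that cell alone, and refinement never reorders the remaining cells.

A *partition* $P$ is a non-empty set of consecutive cells of a grid $G$. Its *discrete volume* $\mathrm{dv}(P)=|P|$ models work. Its *discrete surface* $\mathrm{ds}(P,G)$ is the number of pairs of adjacent cells with exactly one member in $P$, and it models communication. For an order $\prec$, we define the *overhead*
$$
\mathrm{ov}(\prec,G):=\max_P\frac{\mathrm{ds}(P,G)}{\mathrm{dv}(P)^{1-1/d}}.
$$
On regular grids, the classical curves have bounded overhead. This property is known as quasi-optimality [10, 16].

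Adaptive grids behave differently. Gadouleau and Weinzierl [8] determine the asymptotic worst case for curves that follow the refinement tree. At depth $M$, the surface can be proportional to the volume for volumes up to order $k^{M(d-1)}$. Their result raises a basic question. Is the loss of quasi-optimality a defect of these curves, or is it the price of fixing the order in advance?

Our main contribution is to determine this price, up to powers of $\log M$, for *graded* grids. These are the grids in which adjacent cells differ by at most one level. For fixed $d,k\ge 2$ and large $M$, we prove the following.

- There is a random order for which each fixed graded grid of depth at most $M$ has overhead at most $M^{(d+1)/(2d)}(\log M)^{C}$, with probability at least $1-M^{-M/2}$ (Theorem 6.1).
- For every random order, some such grid has overhead at least $cM^{(d+1)/(2d)}/\log M$, with probability at least $1/3$ (Theorem 7.1).
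- A random bi-Lipschitz deformation of any continuous SFC gives the first statement with the bound $M(\log M)^C$ (Theorem 5.1).

The optimal exponent is thus $3/4$ in two dimensions and $2/3$ in three. The depth $M$ is only the logarithm of the finest resolution. The upper bounds hold for all partitions simultaneously, so they control the busiest compute unit for any number of units and any placement of the cuts. In contrast, every deterministic order has exponential overhead on some graded grid, and so has a randomly translated classical curve (Appendix A).

To our knowledge, earlier positive results for SFCs on adaptive grids restrict the refinement pattern. This is the case for the estimates of Zumbusch [17], as discussed in [8]. Tirthapura, Seal and Aluru [14] analyse randomly distributed points. Geometric separators [13] and the cache-oblivious layouts of Bender, Kuszmaul, Teng and Wang [3] apply to all well-shaped meshes, but they are computed from the mesh. Here the grid is arbitrary apart from grading, and the order knows only $d$, $k$ and $M$.

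Several ideas come from other subjects. Random translations of quadtrees are standard in geometric algorithms [1]. Random exponential shifts are used to control cut probabilities in [12]. Multiscale perturbations with slope $(\text{number of scales})^{-1/2}$ are familiar from minimax grid matching, where the exponent $3/4$ also occurs [11], and they are related to unpredictable paths [4]. Our concentration argument rests on Finner's inequality [7], used as in [9]. The lower bound combines Yao's averaging principle [15] with De Giorgi's notion of excess and with a pigeonhole argument over scales in the spirit of [5].

Section 2 outlines the proofs. Section 3 introduces the terminology and the random deformations, and Section 4 proves a general counting estimate. We apply it to continuous curves in Section 5 and to the order with the optimal exponent in Section 6. Section 7 proves the lower bound, and Section 8 concludes.

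## 2. Sketch of proof strategy

A grid defeats an order by refining along the boundary of a partition. A random translation hides any single boundary, but a large grid can try every offset somewhere. We therefore perturb the boundaries independently at all places and scales, with small slope $\gamma$.

The following heuristic explains the exponent. A patch of boundary that is $\lambda/\gamma$ cells wide has its position randomised over $\lambda$ layers of cells. Typically it meets a fraction $1/\lambda$ of the nearby cells. As there are only $e^{O(M)}$ candidate partitions, a grid can be lucky on about $M$ patches of one partition. This suggests
$$
\mathrm{ds}\approx \mathrm{dv}/\lambda+M(\lambda/\gamma)^{d-1},
$$
which gives overhead $M^{1/d}\gamma^{-(1-1/d)}$ for the best $\lambda$.

It remains to choose $\gamma$.

- If one map deforms the whole domain, then $\gamma=1/M$ keeps it bi-Lipschitz.
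- The area of a single surface grows only by a factor $1+O(\gamma^2)$ per scale. By deforming the cutting surfaces separately, we can afford $\gamma=M^{-1/2}$.
- No larger power is useful. A boundary of moderate area must be flat, to accuracy about $M^{-1/2}$, at some scale. A grid can then guess almost $M$ of its flat patches.

## 3. Grids, scanning orders and random deformations

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $k$, and $M$ is sufficiently large in terms of $d$ and $k$. We put $T:=\log M$, with the natural logarithm. We write $X\lesssim Y$ for $X\le T^CY$. Balls $B(x,r)$ are closed and Euclidean. We use the standard inequalities of Morrey, Sobolev and Poincaré [6].

### 3.1. Grids and orders

A *box* of depth $l$ is a cube $k^{-l}(z+[0,1]^d)$ contained in $\mathbb H=[0,1]^d$, where $z\in\mathbb Z^d$. A *grid* is obtained from $\{\mathbb H\}$ by repeatedly replacing a box by its $k^d$ children. Its members are *cells*. Two cells are *adjacent* if their intersection has dimension $d-1$. Let $\mathcal G_M$ be the set of graded grids of depth at most $M$. Boxes of depth $M$ are called *voxels*.

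A *scanning order* is any total order on the boxes of depth at most $M$. It orders the cells of every grid in $\mathcal G_M$. The SFCs of [8] are examples. A *random scanning order* is a probability distribution on scanning orders.

**Rationale.** Unlike [8], we measure the surface in the actual grid, and we omit faces on $\partial\mathbb H$, which cause no communication. No order could control those faces, since a grid may refine along $\partial\mathbb H$. Grading cannot be dropped either, since a single cell could then have exponentially many neighbours.

For a set $W$ of voxels, we define a grid $G(W)$. A box of depth less than $M$ is subdivided exactly when its $\ell^\infty$-distance from $\bigcup W$ is less than its side length.

**Lemma 3.1.** *The grid $G(W)$ is graded, contains $W$, and has at most $1+CM|W|$ cells. Each cell of $G(W_1\cup\dots\cup W_q)$ is a cell of some $G(W_a)$.*

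*Proof.* If a box is subdivided, then so is every larger box that contains or touches it. Hence the rule defines a graded grid, and this grid contains $W$. Each voxel causes $O(1)$ subdivisions per depth. For the last claim, choose a set $W_a$ that causes the subdivision of the cell's parent. ∎

### 3.2. Random deformations

Let $\gamma\in\{M^{-1},M^{-1/2}\}$. For *stages* $s=0,\dots,M$, put
$$
A=T^4,\qquad \rho_s=2k\sqrt d\,A^{-s},\qquad R_s=\frac{\rho_s}{4\gamma},\qquad a_s=\frac{\rho_s}{C_0T}.
$$
We also put $K=\gamma^{-(d-1)}$, $\varepsilon=M^{-3}$ and $t=MT$.

Fix a smooth function $\varphi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\varphi(x-z)^2=1$. The *coefficients* $g_{s,z}$ are independent standard Gaussian vectors in $\mathbb R^d$, each conditioned on $|g_{s,z}|\le T$. Define
$$
\psi_s(x)=x+v_s(x),\qquad v_s(x)=a_s\sum_{z\in\mathbb Z^d}\varphi(x/R_s-z)\,g_{s,z}.
$$
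We choose the constant $C_0$ so that, everywhere,
$$
|v_s|\le\rho_s/4,\qquad \|Dv_s\|\le\gamma,\qquad \|D^2v_s\|\le\gamma/R_s. \tag{3.1}
$$
Thus $\psi_s$ is a diffeomorphism of $\mathbb R^d$. Moreover, for $s<s'$,
$$
\psi_s(B(x,\rho_{s+1}))\subseteq B(x,\rho_s),\qquad |\psi_s\circ\dots\circ\psi_{s'-1}(x)-x|\le\rho_s/2. \tag{3.2}
$$

We identify a cell with its centre. A cell $x$ has *size class* $j(x)=j$ if its side length lies in $(A^{-j-1},A^{-j}]$. Then $0\le j(x)\le M$. In a graded grid, the centres of its $O(1)$ neighbours lie in $B(x,\rho_j/2)$. Since cells do not overlap, every $U\subseteq\mathbb R^d$ satisfies
$$
\#\{x\in U: j(x)=j\}\lesssim\rho_j^{-d}\operatorname{vol}\bigl(U+B(0,\rho_j)\bigr). \tag{3.3}
$$
If this volume is $\lesssim\rho_sR_s^{d-1}$, the count is $\lesssim KA^{d(j-s)}$.

We call an open set $U$ *regular at scale $b$* if every $z\in\partial U$ has two properties.

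1. The ball $B(z,Cb)$ contains a ball of radius $b$ that lies in $U$.
2. For $0<\eta\le b$, the $\eta$-neighbourhood of $\partial U$ has volume at most $C\eta b^{d-1}$ within $B(z,2b)$.

The next lemma compares the probability of hitting the boundary with the probability of landing inside. This comparison will let us charge the surface of a partition to its own volume.

**Lemma 3.2.** *Let $s<s'\le M$, and let $U$ be a fixed open set that is regular at scale $a_s/T$. For $x\in\mathbb R^d$, put $Y=\psi_s\circ\dots\circ\psi_{s'-1}(B(x,\rho_{s'}))$. Then*
$$
\mathbb P(Y\cap\partial U\ne\emptyset)\le CT^2A^{s-s'}\bigl(\mathbb P(Y\subseteq U)+\varepsilon\bigr).
$$

*Proof.* Put $b=a_s/T$. Let $\chi=\psi_{s+1}\circ\dots\circ\psi_{s'-1}$, and let $D$ be the diameter of $\chi(B(x,\rho_{s'}))$.

If a random matrix $H$ has mean zero and $\|H\|\le\gamma$, then expanding the power gives $\mathbb E|w+Hw|^{2d}\le(1+C\gamma^2)|w|^{2d}$ for every fixed $w$. We apply this along the chain rule, starting with the innermost map. For every $z$, we obtain
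$$
\mathbb E\|D\chi(z)\|^{2d}\le C(1+C\gamma^2)^M\le C.
$$
Morrey's inequality bounds $D$ by $C\rho_{s'}$ times the $L^{2d}$-mean of $\|D\chi\|$ on the ball. Hence $\mathbb ED\le C\rho_{s'}$. By (3.2), we also have $D\le2\rho_{s+1}\le b/4$ and $|\chi(x)-x|\le b$.

Now condition on $\chi$. The set $Y$ lies in $B(x,\rho_s)$, has diameter at most $2D$, and contains $y=\psi_s(\chi(x))$. At most $2^d$ coefficients enter $y$. Its law is therefore that of $\chi(x)+a_s\xi$, with $\xi$ standard Gaussian, conditioned on an event of probability at least $1-\varepsilon$.

Let $f$ be the density of $x+a_s\xi$. Choose a maximal $b$-separated set $\{z_i\}$ in $\partial U\cap B(x,\rho_s)$, and put $\mu=b^d\sum_if(z_i)$. This number does not depend on $\chi$. Since $\rho_sb/a_s^2=C_0$, the density of $\chi(x)+a_s\xi$ is within a constant factor of $f(z_i)$ throughout $B(z_i,Cb)$.

If $Y$ meets $\partial U$, then $y$ is within $2D$ of $\partial U$ and lies in some $B(z_i,2b)$. Property 2 gives
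$$
\mathbb P(Y\cap\partial U\neq\emptyset\mid\chi)\le C\mu D/b.
$$
For each $z_i$, take the ball from property 1 and halve its radius. These balls have bounded overlap, and $Y\subseteq U$ whenever $y$ lies in one of them. Thus $\mathbb P(Y\subseteq U\mid\chi)\ge c\mu-\varepsilon$. We average over $\chi$ and use $\rho_{s'}/b=C_0T^2A^{s-s'}$. ∎

## 4. Counting undecided cells

**Rationale.** We fix a candidate partition and reveal the coefficients from coarse to fine. A cell remains undecided while the boundary can still come close to it. Both upper bounds reduce to counting the cells that remain undecided down to their own scale.

Fix $G\in\mathcal G_M$ and finitely many independent copies of the sequence $(\psi_s)$. Let $\mathcal F_s$ be generated by all coefficients of stages less than $s$.

Suppose that each cell $x$ has, at each stage $s\le j(x)$, an $\mathcal F_s$-measurable *state*: inside, outside or undecided. The first two states are permanent. Suppose also that $x$ has a deterministic *starting stage* $\sigma(x)\in\{0,1,\dots,\infty\}$. We make two assumptions.

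**(H1)** For $\sigma(x)\le s<s'\le j(x)$,
$$
\mathbb P(x\text{ undecided at }s'\mid\mathcal F_s)\le CT^3A^{s-s'}\bigl(\mathbb P(x\text{ inside at }s'\mid\mathcal F_s)+M^{-1}\bigr).
$$

**(H2)** Let $s<j$, and fix the coefficients of stages less than $s$. Each coefficient of stage $s$ then affects the later states of $\lesssim KA^{d(j-s)}$ cells with $j(x)=j$ and $\sigma(x)\le s$.

Let $S$ and $V$ be the numbers of cells $x$ that are undecided and inside, respectively, at stage $j(x)$. For $\ell\ge0$, let $E_\ell$ count the cells with $0\le j(x)-\ell\le\sigma(x)$ that are undecided at stage $j(x)-\ell$. Put
$$
\Lambda=MK+\max_\ell A^{-d\ell}E_\ell.
$$

**Theorem 4.1.** *Under (H1) and (H2), with probability at least $1-M^3e^{-t}$,*
$$
S\lesssim\Lambda+\Lambda^{1/d}V^{1-1/d}.
$$

The proof has four steps. Let $X_\ell=\{x:j(x)-\ell\ge\sigma(x)\}$. These sets decrease with $\ell$ and are empty for $\ell>M$. Let $U_\ell$ count the cells $x\in X_\ell$ that are undecided at stage $j(x)-\ell$.

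**Step 1: A concentration inequality.** We use the following case of Finner's inequality [7]. Suppose that bounded variables $Z_1,\dots,Z_q$ are functions of independent variables, each of which enters at most $D\ge1$ of the $Z_i$. Then
$$
\mathbb E\exp\Bigl(D^{-1}\sum_iZ_i\Bigr)\le\prod_i\bigl(\mathbb Ee^{Z_i}\bigr)^{1/D}.
$$

Fix $\ell$. For $x\in X_{\ell+1}$, write $s=s(x)=j(x)-\ell-1$. Suppose that $Z_x$ is bounded and $\mathcal F_{s+1}$-measurable, and that $\mathbb E[e^{Z_x}\mid\mathcal F_s]\le1$. Suppose also that, given $\mathcal F_s$, it depends only on coefficients that affect $x$.

For each stage $s$, we apply Finner's inequality, conditionally on $\mathcal F_s$, to the cells with $s(x)=s$. By (H2), the same value $D\lesssim KA^{d\ell}$ works for all stages. Successive conditioning gives $\mathbb E\exp(D^{-1}\sum_xZ_x)\le1$. By Markov's inequality, with probability at least $1-e^{-t}$,
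$$
\sum_{x\in X_{\ell+1}}Z_x\le tD\le T^C\Lambda A^{d\ell}. \tag{4.1}
$$
We use this estimate fewer than $M^3$ times, and assume that all these instances hold.

**Step 2: Passing to earlier stages.** Let $\pi_s(x)=\mathbb P(x\text{ undecided at }j(x)\mid\mathcal F_s)$. This is a martingale in $s$, and it vanishes unless $x$ is undecided at stage $s$. By (H1), every $x\in X_\ell$ satisfies
$$
\pi_{j(x)-\ell}(x)\le m_\ell:=CT^3A^{-\ell}.
$$
Put $S_\ell=\sum_{x\in X_\ell}\pi_{j(x)-\ell}(x)$. Then $S\le S_0+E_0$ and $S_\ell\le m_\ell U_\ell$.

Let $0\le\ell<L\le M$ and $\eta=2^{\ell-L}$. In Step 1, take
$$
Z_x=\bigl(\eta\,\pi_{s+1}(x)-(e^\eta-1)\pi_s(x)\bigr)/m_\ell.
$$
The moment condition holds because $e^{\eta y}\le1+(e^\eta-1)y$ on $[0,1]$. The cells of $X_\ell\setminus X_{\ell+1}$ contribute at most $m_\ell E_\ell$ to $S_\ell$. Since $e^\eta-1\le\eta(1+\eta)$, (4.1) gives
$$
S_\ell\le(1+2^{\ell-L})S_{\ell+1}+T^C\Lambda\,2^{L-\ell}A^{(d-1)\ell}.
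$$
The product of the factors $1+2^{\ell-L}$ is bounded, and the error terms grow geometrically with $\ell$. Hence, for all $0\le L\le M$,
$$
S\lesssim A^{-L}U_L+\Lambda A^{(d-1)L}. \tag{4.2}
$$

**Step 3: Charging undecided cells to inside cells.** This time, take
$$
Z_x=\mathbf 1\{\text{undecided at }s+1\}-\mathbf 1\{\text{inside at }s+1\}-M^{-1}\mathbf 1\{\text{undecided at }s\}.
$$
If $x$ is already decided at stage $s$, then $Z_x\le0$. Otherwise, let $p$ and $q$ be the conditional probabilities of the first two events. Assumption (H1) gives $p\le(C/T)(q+M^{-1})$. Therefore
$$
\mathbb E[e^{Z_x}\mid\mathcal F_s]=e^{-1/M}\bigl(1+(e-1)p-(1-e^{-1})q\bigr)\le1.
$$
Adding the cells of $X_\ell\setminus X_{\ell+1}$ to (4.1), we obtain
$$
U_\ell\le V+M^{-1}U_{\ell+1}+T^C\Lambda A^{d\ell}.
$$
As $A^d/M\le1/2$ and $U_{M+1}=0$, iteration yields
$$
U_L\lesssim V+\Lambda A^{dL}. \tag{4.3}
$$

**Step 4: Proof of Theorem 4.1.** Equations (4.2) and (4.3) give $S\lesssim A^{-L}V+\Lambda A^{(d-1)L}$ for all $L\le M$. If $V<\Lambda$, take $L=0$. Otherwise take the largest $L$ with $A^{dL}\le V/\Lambda$. This value is at most $M$, since $V\le k^{dM}$. ∎

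In our applications, every inside cell belongs to the partition $P$, and every cell $x\in P$ with a neighbour outside $P$ is undecided at stage $j(x)$. Thus $V\le\mathrm{dv}(P)$ and $\mathrm{ds}(P,G)\le C\min\{S,\mathrm{dv}(P)\}$. The conclusion of the theorem then implies
$$
\mathrm{ds}(P,G)\lesssim\Lambda^{1/d}\,\mathrm{dv}(P)^{1-1/d}. \tag{4.4}
$$

## 5. Deformed space-filling curves

Let $\Phi$ be a continuous SFC, such as the Hilbert or Peano curve. This means that $\Phi$ traverses each box in one piece and that consecutive boxes of equal depth are adjacent. We scale it to fill $\mathbb H'=[-\rho_0,1+\rho_0]^d$.

Take $\gamma=1/M$, and put $\Psi_s=\psi_0\circ\dots\circ\psi_{s-1}$ and $\Psi=\Psi_M$. By (3.1), each $\Psi_s$ and its inverse are $4$-Lipschitz. By (3.2), $\Psi(\mathbb H)\subseteq\mathbb H'$. We order the boxes of $\mathbb H$ by the time at which the continuous curve $\Psi^{-1}\circ\Phi$ first visits their centres. Boxes with the same centre never belong to the same grid, and we order them arbitrarily.

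**Theorem 5.1.** *For every $G\in\mathcal G_M$, this order satisfies*
$$
\mathbb P\bigl(\mathrm{ov}(\prec,G)\le M(\log M)^C\bigr)\ge1-M^{-M/2}.
$$

Choose $M'=M+O(1)$ so that $\Psi$ maps distinct centres to distinct boxes of depth $M'$ in $\mathbb H'$. The image of each centre has a density, so almost surely it lies on no box boundary. Every partition is then of the form $\{x\in G:\Psi(x)\in\Omega\}$, where $\Omega$ is the union of a run of consecutive boxes of depth $M'$. There are $e^{O(M)}$ such sets $\Omega$.

**Lemma 5.2.** *Let $h$ be the largest side length of a box of $\mathbb H'$ contained in $\Omega$.*

1. *Two balls of radius $Ch$ cover $\Omega$.*
2. *For $0<\eta\le r$, the $\eta$-neighbourhood of $\partial\Omega$ has volume at most $C\eta r^{d-1}$ in any ball of radius $r$.*
3. *The interior of $\Omega$ is regular at every scale $b\le h/4$.*

*Proof.* Following [8], we decompose $\Omega$ into its maximal boxes, which form its *shape*. The parent of a maximal box contains the first or the last box of the run. Hence there are at most $2k^d$ maximal boxes per depth, and those of side $w$ lie within $Cw$ of one of two fixed points. This proves the first claim.

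For the second claim, the faces of maximal boxes of side at least $r$ meet the relevant region in $O(1)$ hyperplanes. A box of side $w\in[\eta,r)$ contributes at most $C\eta w^{d-1}$, and these terms form a geometric series. The smaller boxes contribute at most $C\eta^d$ in total.

For the third claim, consider a depth whose boxes have side $w\le h$. The boxes of this depth that overlap $\Omega$ are consecutive. At least one of them lies in $\Omega$, and so do all except possibly the first and the last. Since consecutive boxes are adjacent, every point of $\Omega$ is within $Cw$ of a box of side $w$ contained in $\Omega$. We take the smallest $w\ge4b$. ∎

*Proof of Theorem 5.1.* Fix $\Omega$, and let $\Omega_s$ be the preimage of its interior under $\Psi_s$. A cell $x$ is inside at stage $s$ if $B(x,\rho_s)\subseteq\Omega_s$. It is undecided if this ball meets $\partial\Omega_s$, and outside otherwise.

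By (3.2), decisions are permanent. Also, for $j=j(x)$, the set $\Psi_j(B(x,\rho_j))$ contains the images under $\Psi$ of $x$ and of its neighbours. The conditions for (4.4) follow.

For every cell, let $\sigma$ be the least $s$ with $\rho_s\le h$. Lemma 5.2 transfers to $\Omega_s$, with other constants, because $\Psi_s$ is bi-Lipschitz. Lemma 3.2, applied conditionally on $\mathcal F_s$, now gives (H1).

A coefficient $g_{s,z}$ affects only cells within $CR_s$ of $zR_s$ and within $\rho_s$ of $\partial\Omega_s$. Lemma 5.2(2) and (3.3) give (H2).

For $s\le\sigma$, we have $h\lesssim\rho_s$. The cells that are undecided at such a stage lie in two balls of radius $\lesssim\rho_s$. Hence $E_\ell\lesssim MA^{d\ell}$ and $\Lambda\lesssim MK=M^d$. We apply (4.4) and take a union bound over $\Omega$. The failure probability is at most $e^{O(M)}M^3e^{-t}\le M^{-M/2}$. ∎

## 6. A scanning order with the optimal exponent

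**Rationale.** With $\gamma=M^{-1/2}$, a composition of our maps can distort a box badly in exceptional places. However, the image of a single hyperplane stays flat at the current scale. We therefore give each family of cutting hyperplanes its own deformation. The resulting pieces may be thin, but the independence of their sides compensates for this.

Take $\gamma=M^{-1/2}$. An *index* is a pair $\alpha=(i,\nu)$ of a *generation* $0\le i\le M$ and a coordinate $1\le\nu\le d$. We list the $n=d(M+1)$ indices lexicographically. Each index has an independent copy $(\psi_{\alpha,s})_s$ of the random maps. Define
$$
u_{\alpha,s}(z)=\begin{cases}z_\nu,&s\le i,\\ \bigl(\psi_{\alpha,i}\circ\dots\circ\psi_{\alpha,s-1}(z)\bigr)_\nu,&s>i,\end{cases}
\qquad
\kappa_{\alpha,s}(z)=\Bigl\lfloor\frac{u_{\alpha,s}(z)}{R_i}\Bigr\rfloor.
$$
The *key* of a point $z$ is $\kappa(z)=(\kappa_{\alpha,M}(z))_\alpha\in\mathbb Z^n$. We order boxes lexicographically by the keys of their centres. Generation $M$ is unperturbed and $R_M<k^{-M}/2$, so distinct centres have distinct keys.

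**Theorem 6.1.** *For every $G\in\mathcal G_M$, this order satisfies*
$$
\mathbb P\Bigl(\mathrm{ov}(\prec,G)\le M^{\frac{d+1}{2d}}(\log M)^C\Bigr)\ge1-M^{-M/2}.
$$

The remainder of the section proves this theorem in five steps.

**Step 1: Intervals and states.** We say that $w\in\mathbb Z^n$ is *anchored* at $y$ if $|w_\alpha R_i-y_\nu|\le2R_i$ for all $\alpha=(i,\nu)$. By (3.2), $|u_{\alpha,s}(z)-z_\nu|\le\rho_i/2$. Hence $\kappa(y)$ is anchored at $y$. At most $5^n$ vectors are anchored at a given point.

Every partition thus consists of the cells with keys in a lexicographic interval $I=[w,w']$, where $w$ and $w'$ are anchored at cells $y$ and $y'$. There are $e^{O(M)}$ quadruples $(w,y,w',y')$. We fix one.

The *options* of a point $x$ are
$$
O_{\alpha,s}(x)=\kappa_{\alpha,s}(B(x,\rho_s)),\qquad O_s(x)=\prod_\alpha O_{\alpha,s}(x).
$$
Each $O_{\alpha,s}(x)$ is an interval of integers. If $i\le s$, it has at most two elements, because $2\rho_s+\rho_i<R_i$. In this case each option $m$ also satisfies $|mR_i-x_\nu|\le2R_i$. By (3.2), the options decrease with $s$, and $O_{j(x)}(x)$ contains the keys of the cell $x$ and of its neighbours.

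A cell is inside at stage $s$ if $O_s(x)\subseteq I$. It is outside if $O_s(x)\cap I=\emptyset$, and undecided otherwise. Decisions are permanent, and the conditions for (4.4) hold.

Let $\sigma(x)$ be the least $i\le M$ such that $x$ has $\ell^\infty$-distance greater than $4R_i$ from both $y$ and $y'$. If there is none, put $\sigma(x)=\infty$. For $s\ge\sigma(x)$, the anchoring shows that
$$
\text{every vector in }O_s(x)\text{ differs from both }w\text{ and }w'\text{ in generation }\sigma(x). \tag{6.1}
$$

**Step 2: The cutting surfaces are flat.**

**Lemma 6.2.** *Let $\alpha$ have generation $i\le s$, and put $u=u_{\alpha,s}$.*

1. *For every $\lambda$, the sets $\{u>\lambda\}$ and $\{u<\lambda\}$ have boundary $\{u=\lambda\}$ and are regular at scale $a_s/T$.*
2. *For $j\ge s$, a ball of radius $\lesssim R_s$ contains $\lesssim KA^{d(j-s)}$ cells of size class $j$ with $|O_{\alpha,s}(x)|=2$.*

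*Proof.* We claim that $\nabla u_{\alpha,s}$ never vanishes and that
$$
\|D^2u_{\alpha,s}\|\le\gamma R_s^{-1}|\nabla u_{\alpha,s}|.
$$
This is clear for $s=i$. If it holds for $u$, then the chain rule and (3.1) give, with $\psi=\psi_{\alpha,s}$,
$$
|\nabla(u\circ\psi)|\ge(1-\gamma)|(\nabla u)\circ\psi|,\qquad
\|D^2(u\circ\psi)\|\le\bigl((1+\gamma)^2+1\bigr)\frac{\gamma}{R_s}|(\nabla u)\circ\psi|.
$$
Since $R_{s+1}=R_s/A$, the claim follows by induction.

By Grönwall's inequality, $|\nabla u-\nabla u(z)|\le C\gamma|\nabla u(z)|$ on $B(z,4R_s)$. This proves the first statement. It also shows that, in this ball, the level set through $z$ lies within $C\rho_s$ of a hyperplane.

A cell with two options is within $\rho_s$ of a level set $\{u=mR_i\}$ with $m\in\mathbb Z$. Only $O(1)$ of these level sets meet a ball of radius $2R_s$, since $|u(z)-z_\nu|\le R_i$. We cover the given ball by $\lesssim1$ balls of radius $R_s$ and apply (3.3). ∎

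Let $s\ge\sigma(x)$. By (6.1), only indices of generation at most $s$ matter for the later states of $x$. The coefficient at position $z$ in $\psi_{\alpha,s}$ can matter only if $|O_{\alpha,s}(x)|=2$ and $|x-zR_s|\le CR_s$. Lemma 6.2 therefore proves (H2).

**Step 3: Combining the independent surfaces.**

**Lemma 6.3.** *Assumption (H1) holds.*

*Proof.* Let $\sigma(x)\le s<s'$, and condition on $\mathcal F_s$. Put $\delta=CT^2A^{s-s'}$.

We sort the vectors of $I$ by the first index at which they have departed from both $w$ and $w'$. This writes $I$ as a disjoint union of at most $3n$ product sets $Q=\prod_\alpha J_\alpha$. Each of them fixes an initial segment to that of $w$ or $w'$, restricts one further coordinate, and leaves the rest free. We discard those that miss $O_s(x)$. By (6.1), the others restrict only generations up to $s$.

Fix such a set $Q$, and put
$$
p_\alpha=\mathbb P(O_{\alpha,s'}(x)\subseteq J_\alpha),\qquad q_\alpha=\mathbb P(O_{\alpha,s'}(x)\cap J_\alpha\ne\emptyset).
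$$
These numbers agree unless $O_{\alpha,s}(x)=\{m-1,m\}$ and $J_\alpha$ contains exactly one of the two options. In that case, we apply Lemma 3.2 to both $\{u_{\alpha,s}>mR_i\}$ and $\{u_{\alpha,s}<mR_i\}$. We obtain
$$
q_\alpha-p_\alpha\le\delta\bigl(\min\{p_\alpha,1-q_\alpha\}+\varepsilon\bigr)\le\delta\bigl(2q_\alpha(1-q_\alpha)+\varepsilon\bigr).
$$

By independence, $O_{s'}(x)$ lies in $Q$ with probability $p=\prod p_\alpha$ and meets $Q$ with probability $q=\prod q_\alpha$. We use $\sum(1-q_\alpha)\le\log(1/q)$ and $q\log(1/q)\le q\log(1/\varepsilon)+\varepsilon$. These give
$$
q-p\le\sum_\alpha(q_\alpha-p_\alpha)\prod_{\alpha'\ne\alpha}q_{\alpha'}
\le\delta\bigl(2q\log(1/q)+n\varepsilon\bigr)
\le\delta\bigl(6Tq+(n+2)\varepsilon\bigr).
$$
Since $6\delta T\le1/2$, it follows that $q-p\le2\delta(6Tp+(n+2)\varepsilon)$.

If $x$ is undecided at stage $s'$, then $O_{s'}(x)$ meets some $Q$ without lying in it. The events $O_{s'}(x)\subseteq Q$ are disjoint, and each implies that $x$ is inside. Summing over $Q$ proves (H1), because $n^2\varepsilon\le C/M$. ∎

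**Step 4: The ends of the interval.**

**Lemma 6.4.** *With probability at least $1-2e^{-t}$, we have $E_\ell\lesssim MKA^{d\ell}$ for all $\ell$.*

*Proof.* Let $r_s(y)$ count the indices $\alpha$ of generation at most $s$ for which $\kappa_{\alpha,s}$ is not constant on $B(y,5\sqrt d\,AR_s)$.

Fix $s$ and $\ell$. Consider a cell $x$ of size class $j=s+\ell$, with $\sigma(x)\ge s$, that is undecided at stage $s$. It lies within $\ell^\infty$-distance $4AR_s$ of $y$ or $y'$. The vectors in $O_s(x)$ do not all compare in the same way with one of the endpoints, say $w$. Let $\alpha=(i,\nu)$ be the first index with $O_{\alpha,s}(x)\ne\{w_\alpha\}$. Then $O_{\alpha,s}(x)$ contains $w_\alpha$ and another integer.

*Case 1: $i\le s$.* The index $\alpha$ is counted by $r_s(y)$ or $r_s(y')$. By Lemma 6.2, there are $\lesssim(r_s(y)+r_s(y'))KA^{d\ell}$ such cells.

*Case 2: $i>s$.* Here $u_{\alpha,s}(z)=z_\nu$, so $x$ is within $\rho_s$ of one of two fixed hyperplanes. The options of generation $i-1$ agree with $w$, so $|x-y|_\infty\le4R_{i-1}$. By (3.3), each $i$ with $R_{i-1}\ge\rho_s$ accounts for $\lesssim\rho_sR_{i-1}^{d-1}\rho_j^{-d}$ cells. These terms form a geometric series. The cells for all other $i$ lie in one ball of radius $C\rho_s$. The total is $\lesssim KA^{d\ell}$.

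It remains to show that $\sum_sr_s(y)\lesssim M$ with probability at least $1-e^{-t}$. The same argument then applies to $y'$.

For $\alpha$ of generation $i$, let $\tau_\alpha$ count the stages $s\in(i,M]$ with $|O_{\alpha,s}(y)|=2$. Put $m_0=\lceil T\rceil$, so that $\rho_{s-m_0}/2\ge5\sqrt d\,AR_s$. If $r_s(y)$ counts $\alpha$ and $s-m_0>i$, then (3.2) gives $|O_{\alpha,s-m_0}(y)|=2$. Thus
$$
\sum_sr_s(y)\le n(m_0+1)+\sum_\alpha\tau_\alpha.
$$
The $\tau_\alpha$ are independent. Since options decrease, Lemma 3.2 at stage $i$ gives $\mathbb P(\tau_\alpha\ge m)\le CT^2A^{-m}\le4^{-m}$ for $m\ge1$. Hence $\mathbb E2^{\tau_\alpha}\le2$, and
$$
\mathbb P\Bigl(\sum_\alpha\tau_\alpha>3t\Bigr)\le2^{n-3t}\le e^{-t}.\qquad∎
$$

**Step 5: Proof of Theorem 6.1.** Lemma 6.4 gives $\Lambda\lesssim MK=M^{(d+1)/2}$. We apply (4.4) and take a union bound over the quadruples from Step 1. The failure probability is at most $e^{O(M)}(M^3+2)e^{-t}\le M^{-M/2}$. ∎

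**Application digression.** A key requires $O(M^2)$ evaluations of the maps and no information about other cells. One draw of the order serves any sequence of up to $M^{M/4}$ grids in $\mathcal G_M$, with probability at least $1-M^{-M/4}$, provided that the grids do not depend on the draw. Subdividing a cell changes the rank of any other cell by at most $k^d$. An equal split is therefore restored by moving $O(1)$ cells across each cut, as for a classical SFC.

## 7. A lower bound for all scanning orders

**Theorem 7.1.** *For every random scanning order, there is a grid $G\in\mathcal G_M$ such that*
$$
\mathbb P\Bigl(\mathrm{ov}(\prec,G)\ge c\,M^{\frac{d+1}{2d}}/\log M\Bigr)\ge\frac13.
$$

**Rationale.** An order that performs well on the regular grid has intervals of moderate surface area. We show that each such interval has a cluster of flat boundary patches. The cluster has a short description, so a grid that makes many independent guesses will find one.

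We rescale so that voxels have side $1$. In this section, put $N=k^{dM}$, $n=\lfloor2^{M/4}\rfloor$ and $\Delta=n^{1/d}$. A radius $r$ is *admissible* if it is an integer power of $M^3$ and $M^6\le r\le\Delta M^{-5}$. For a unit vector $e$, define the *plate*
$$
\Pi(x,e,r,w)=\{z\in B(x,r):|e\cdot(z-x)|\le w\}.
$$

**Step 1: Finding flat patches.**

**Lemma 7.2.** *Let $E$ be a union of $n$ voxels whose boundary has area at most $M\Delta^{d-1}$. Then there are an admissible radius $r$, points $x_1,\dots,x_M$ and unit vectors $e_1,\dots,e_M$ with the following properties.*

1. *The points lie in a ball of radius $2M^3r$ and are at least $3r$ apart.*
2. *The boundary $\partial E$ has area at least $cr^{d-1}$ in each plate $\Pi(x_i,e_i,r/2,CTM^{-1/2}r)$.*

*Proof.* Fix a smooth probability density $\theta$, supported in $B(0,1)$ and positive on $B(0,1/2)$. Put $\theta_r=r^{-d}\theta(\cdot/r)$. We write $\operatorname{avg}_B$ for the mean over a set $B$.

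*Choice of scale.* Let $r_m=M^{3m}$, $f_0=\mathbf 1_E$ and $f_m=\theta_{r_m}*f_{m-1}$. For $m\ge1$, the numbers $L_m=\int|\nabla f_m|$ are non-increasing and at most $M\Delta^{d-1}$. Moreover,
$$
\|f_m-\mathbf 1_E\|_1\le2r_mM\Delta^{d-1}.
$$
There are at least $cM/T$ values of $m$ with $r_m\le\Delta/M^2$. For these values, the right-hand side is at most $2n/M$, so Sobolev's inequality gives $L_m\ge c\Delta^{d-1}$. By the pigeonhole principle, three consecutive such values satisfy
$$
L_m\le(1+\omega)L_{m+2},\qquad\omega=CT^2/M.
$$
Put $f=f_m$, $g=f_{m+1}$, $r=r_{m+1}$, $R=r_{m+2}$ and $L=L_{m+2}$. The radius $r$ is admissible, and
$$
\|f-\mathbf 1_E\|_1\le CM^{-2}rL,\qquad\|g-\mathbf 1_E\|_1\le CM^{-2}RL. \tag{7.1}
$$
The *excess* $X=\theta_r*|\nabla f|-|\nabla g|$ is non-negative and has integral $L_m-L_{m+1}\le\omega L$. Hence
$$
\Xi(x):=rX(x)+\operatorname{avg}_{B(x,r)}|f-\mathbf 1_E|\qquad\text{satisfies}\qquad\int\Xi\le2\omega rL. \tag{7.2}
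$$

*Choice of a large ball.* For a small constant $\beta$, let $\mathcal B$ be the set of points $x$ with $\operatorname{avg}_{B(x,R)}g\in[\beta,1-\beta]$. With means taken over $B(x,R)$, we have
$$
|\nabla f_{m+2}(x)|\le CR^{-1}\min\{\operatorname{avg}g,\operatorname{avg}(1-g)\}.
$$
Suppose that $\operatorname{avg}g<\beta$. We have $g\le(2g-1)_++|g-\mathbf 1_E|$, and $(2g-1)_+$ vanishes outside a fraction $2\beta$ of the ball. Hölder's inequality and the Sobolev–Poincaré inequality give
$$
\operatorname{avg}(2g-1)_+\le C\beta^{1/d}R\operatorname{avg}|\nabla g|.
$$
The case $\operatorname{avg}g>1-\beta$ is symmetric. Integration over $x$ yields
$$
L\le CR^{-1}\operatorname{vol}(\mathcal B)+C\beta^{1/d}L_{m+1}+CR^{-1}\|g-\mathbf 1_E\|_1.
$$
Since $L_{m+1}\le2L$, a small enough $\beta$ and (7.1) give $\operatorname{vol}(\mathcal B)\ge cRL$. By (7.2) and Fubini's theorem, some ball $B_0$ of radius $R$, centred in $\mathcal B$, satisfies
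$$
\int_{B_0}\Xi\le C\omega rR^{d-1}. \tag{7.3}
$$

*Choice of the small balls.* Let $h(x)$ be the fraction of $B(x,r/4)$ covered by $E$. This function is $C/r$-Lipschitz. Both $h$ and $g$ are convolutions of $\mathbf 1_E$ with probability measures supported in $B(0,2r)$, so their means over $B_0$ differ by $O(r/R)$. Thus $\operatorname{avg}_{B_0}h\in[\beta/2,1-\beta/2]$.

Let $D$ be the part of $B_0$ where $h\in[\beta/4,1-\beta/4]$. We claim that $\operatorname{vol}(D)\ge crR^{d-1}$. This is clear if $D$ fills a fraction $\beta/8$ of $B_0$. Otherwise, both $\{h<\beta/4\}$ and $\{h>1-\beta/4\}$ fill at least that fraction. We truncate $h$ at these two values. By Poincaré's inequality, the norm of the gradient of the truncation has integral at least $cR^{d-1}$ over $B_0$. This norm is at most $(C/r)\mathbf 1_D$ there, which proves the claim.

By (7.3), $\Xi\le C\omega$ on half of $D$. This half contains at least $c(R/r)^{d-1}\ge M$ points that are $4r$ apart.

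*Flatness.* Let $x$ be one of these points. Choose a unit vector $e$ with $e\cdot\nabla g(x)=|\nabla g(x)|$. Then
$$
X(x)=\bigl(\theta_r*(|\nabla f|-e\cdot\nabla f)\bigr)(x),\qquad(\theta_r*|\nabla f|)(x)=|\nabla g(x)|+X(x)\le C/r.
$$
The part of $\nabla f$ perpendicular to $e$ satisfies $|\nabla^\perp f|^2\le2|\nabla f|(|\nabla f|-e\cdot\nabla f)$.

Let $Z$ be the cylinder with centre $x$, axis $e$, radius $r/4$ and height $r/2$. It lies between $B(x,r/4)$ and $B(x,r/2)$. The Cauchy–Schwarz inequality gives $\operatorname{avg}_Z|\nabla^\perp f|\le C\sqrt\omega/r$.

Let $F(\tau)$ be the fraction of the cross-section of $Z$ at height $\tau$ that lies in $E$. We apply Poincaré's inequality to $f$ on each cross-section, and use $\operatorname{avg}_Z|f-\mathbf 1_E|\le C\omega$. This gives
$$
\int\min\{F,1-F\}\,d\tau\le C\sqrt\omega\,r.
$$
Since $x\in D$, both $F$ and $1-F$ have integral at least $cr$. Hence $\{F\ge3/4\}$ and $\{F\le1/4\}$ are non-empty, while the remaining heights have measure at most $C\sqrt\omega\,r$. There are therefore two cross-sections, one of each kind, at distance $O(\sqrt\omega\,r)$.

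At least half of the segments parallel to $e$ between these cross-sections meet $\partial E$. Projection along $e$ shows that $\partial E$ has area at least $cr^{d-1}$ between them. We take $x_i$ to be the centre of one of the two cross-sections, and $e_i=e$. ∎

**Step 2: A small family of refinement patterns.** Put $p=\lfloor c_1M/T\rfloor$ and $\delta=C_1TM^{-1/2}$, where $c_1$ is small and $C_1$ is large. Fix a $1/M$-net of $O(M^{d-1})$ unit vectors.

A *pattern* consists of a base voxel with centre $z$, an admissible radius $r$, and $p$ plates $\Pi(x,e,r,\delta r)$. Their normals $e$ belong to the net. Their centres $x$ belong to $z+(r/M)\mathbb Z^d$ and lie within $5M^3r$ of $z$. For small $c_1$, there are at most $M^{Cp}\le n$ patterns per base voxel. The family $\mathcal P$ of all patterns thus satisfies $N\le|\mathcal P|\le nN$.

Let $W$ be the set of voxels that meet a plate of a given pattern. Each plate causes at most $C(r/w+1)^{d-1}(\delta r/w+1)$ subdivisions of boxes of side $w$. Summing over $w$ and using $\delta r\ge M$, we obtain
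$$
|G(W)|\le Cp\delta r^d\le n. \tag{7.4}
$$

Let $E$ be as in Lemma 7.2, and suppose that it does not touch the boundary of the domain. We take $p$ of its plates and a base voxel that meets one of them. Rounding their centres and normals gives a pattern whose plates contain the original ones. If a face in $\partial E$ meets a plate, then so do both of its voxels. Hence
$$
W\text{ contains at least }cpr^{d-1}\text{ adjacent pairs with exactly one voxel in }E. \tag{7.5}
$$

**Step 3: Proof of Theorem 7.1.** We define a random grid $G$. With probability $1/2$, it is the regular grid of depth $M$. Otherwise, we draw $n^4$ independent uniform patterns, with voxel sets $W_a$, and take $G=G(\bigcup_aW_a)$.

We show that every *fixed* scanning order has the claimed overhead with probability at least $1/2-o(1)$. Averaging over the order and then fixing the grid proves the theorem. If the overhead on the regular grid exceeds $M$, we are done. Assume therefore that it does not, and consider the second kind of grid.

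Cut the ordered list of voxels into runs of length $n$, and discard the remainder. Each run spans an interval of boxes, from its first voxel to its last. These intervals are disjoint. At most $2dN/k^M$ runs touch the boundary of the domain, so at least $N/(2n)$ do not. By our assumption, each of the latter satisfies Lemma 7.2. We assign to it a pattern with property (7.5).

Call such a run *quiet* if, for a uniform pattern, $G(W)$ has a cell in its interval with probability at most $4n^2/N$. By (7.4), these probabilities sum to at most $n$. Hence at least $N/(4n)$ runs are quiet.

Let $\mathcal P'$ be the set of patterns assigned to quiet runs. A pattern is assigned to at most $n$ runs, since $|W|\le n$ and $W$ contains a voxel of each of them. Thus
$$
\frac1{4n^3}\le\frac{|\mathcal P'|}{|\mathcal P|}\le\frac1n.
$$
For each pattern in $\mathcal P'$, fix one quiet run to which it is assigned.

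With probability at least $1-e^{-n/4}$, some draw belongs to $\mathcal P'$. Condition on the position $a$ and the value of the first such draw, and let $I$ be the interval of its run. Each other draw is now uniform on $\mathcal P$ or on $\mathcal P\setminus\mathcal P'$. The probability that any of their grids has a cell in $I$ is at most $8n^6/N=o(1)$.

Suppose that none has, and let $P$ be the partition formed by the cells of $G$ in $I$. By Lemma 3.1, $P\subseteq G(W_a)$ and $W_a\subseteq G$. Equations (7.4) and (7.5) give
$$
\frac{\mathrm{ds}(P,G)}{\mathrm{dv}(P)^{1-1/d}}\ge\frac{cpr^{d-1}}{(p\delta r^d)^{1-1/d}}=c\,p^{1/d}\delta^{-(1-1/d)}\ge c\,\frac{M^{(d+1)/(2d)}}{\log M}.\qquad∎
$$

## 8. Conclusion, discussion and outlook

The overhead of a grid in $\mathcal G_M$ never exceeds $Ck^M$. Theorems 6.1 and 7.1 therefore give
$$
\inf_{\text{random }\prec}\ \max_{G\in\mathcal G_M}\ \mathbb E\,\mathrm{ov}(\prec,G)=M^{\frac{d+1}{2d}+o(1)}.
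$$
On graded grids, fixing the order in advance has an unavoidable cost, but this cost is sublinear in the depth. The exponential worst case of the classical curves comes from the predictability of their boundaries.

The results have limits. The grid must be independent of the random choices. Our orders need not keep the descendants of a box together, and Appendix A shows that this concession is necessary. The lower bound concerns the worst set of consecutive cells, and we do not claim it for a prescribed split into equal parts. Finally, the constants are not tuned to the depths used in practice.

Two questions remain open. The first is whether the powers of $\log M$ can be removed. The second is whether a curve with the Hölder continuity of Hilbert's can attain the exponent $(d+1)/(2d)$. Theorems 5.1 and 7.1 place the best exponent for such curves between that value and $1$.

## Appendix A. Deterministic orders and translated curves

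Call an order *aligned up to translation* if there is a vector $\tau$ with the following property. In every grid, the cells with centres in a cube $\tau+k^{-l}(z+[0,1)^d)$ are consecutive, for all $z\in\mathbb Z^d$ and $0\le l\le M$. This covers all curves that follow the refinement tree, and their translates.

**Proposition A.1.**

1. *Every scanning order has overhead at least $ck^{M(1-1/d)}/M$ on some grid in $\mathcal G_M$.*
2. *There is a single grid in $\mathcal G_M$ on which every order that is aligned up to translation has overhead at least $ck^{M(1-1/d)/3}$.*

*Proof.* Let $E$ be the first half of the voxels. By the isoperimetric inequality in the cube, there are $B\ge ck^{M(d-1)}$ adjacent pairs with exactly one voxel in $E$. Let $W$ consist of the voxels in these pairs. The cells of $G(W)$ that come no later than the last voxel of $E$ form a partition. Its surface is at least $B$, and its volume is at most $CMB$. This proves the first statement.

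For the second, rescale so that voxels have side $1$, and put $h=k^{\lfloor M/3\rfloor}$. Let $W$ consist of the voxels that touch a hyperplane $x_1=i(h+1)$ with $1\le i\le h$. These hyperplanes realise every integer residue modulo $h$. For any $\tau$, a face of some translated cube of side $h$ therefore separates $h^{d-1}$ adjacent pairs of voxels in $W$.

The cells of $G(W)$ with centres in this cube form a partition. A cell of side $w$ lies within $Cw$ of one of the hyperplanes. The partition thus has $O((h/w)^{d-1})$ cells of each side $w\le h$, and $O(1)$ larger cells. Its volume is $O(h^{d-1})$, so the overhead is at least $ch^{1-1/d}$. ∎
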